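# FDR-Controlled Sure Screening in the Ultrahigh-Dimensional Right-Censored Setting: A Short Proof of a Corrected α-KIDS Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Genome-wide survival studies need selection rules that keep every prognostic feature while limiting false discoveries. The main theorem of Urmi, Ke and Bandyopadhyay asserts that their α-KIDS procedure does both. We show by explicit examples that both assertions are false as stated, so the theorem cannot be proved at full strength. We then give short proofs of two corrected versions. If the two knockoff statistics are merged into one, the false discovery rate (FDR) is at most α, and sure screening holds at the originally claimed rate. The latter uses added positivity and bias conditions, and some restriction of the second kind is unavoidable for every procedure. For the unmodified procedure we prove FDR ≤ 6α, show that no constant below 2 can replace 6, and recover sure screening under one further condition.

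**Keywords** bounded differences; counterexample; FDR control; feature screening; knockoffs; right-censoring

## 1 Introduction

When the number of molecular features far exceeds the number of patients, a survival analysis usually starts by discarding most of them. A generous first cut protects the relevant features but lets noise through. The knockoff filter [1, 3] can remove this noise with an FDR guarantee. Liu et al. [10] combined the two stages, obtaining FDR control together with sure screening whenever the nominal level is at least the reciprocal of the number of active features.

Urmi, Ke and Bandyopadhyay [12] adapted this scheme to right-censored outcomes. Their α-KIDS procedure gives each feature two kernel-based utilities [9] and chooses a knockoff threshold for each. Their main result is the FDR-Controlled Sure Screening theorem in Section 2.5 of [12]. Its proof uses fifth-order U-statistics, density expansions, a two-parameter supermartingale and a multinomial calculation. We know of no other proof.

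That theorem is false as stated. Choosing two thresholds inflates the FDR, and an active feature can be counted as a false discovery through its second statistic. We therefore prove corrected versions. The argument has two parts: a single deviation bound covering every term of both utilities, and a sign flip for one feature at a time. No lemma of [12] is used.

Several ingredients are borrowed. The sign flip is the leave-one-out argument of Barber, Candès and Samworth [2]. Multiplying statistics from two subsamples follows Du et al. [6]. Taking a supremum over thresholds is the device of Katsevich and Sabatti [8]. Our deviation bound adapts the covering arguments and exponential inequalities of kernel regression [4, 5]. Huang, Deb and Sen [7] prove a related bound for graph-based estimators of the same utilities.

Section 2 describes the procedures and states the results. Section 3 gives the counterexamples, and Section 4 discusses what remains open. The proofs of the positive results are in the Supplementary Materials.

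## 2 Statistical Methods

### 2.1 Assumptions and Dual Screening

Let $T$ and $C$ be the survival and censoring times. We observe independent copies of $\mathbf X=(X_1,\dots,X_p)$ and $V=(Y,\delta)$, where $Y=T\wedge C$ and $\delta=I\{T\le C\}$. The active set $\mathcal A$ is the smallest set with $V\perp\!\!\!\perp\mathbf X\mid\mathbf X_{\mathcal A}$. As in [12], we take $\mathcal A=\mathcal A_1\cup\mathcal A_2$, where $\mathcal A_1$ consists of the active features that depend on $\delta$, and $\mathcal A_2$ of those that depend on $Y$ given $\delta$.

The first $n_1$ observations are used to retain a set $\mathcal D$ of $d<n_2=n-n_1$ features. Put $\mathcal E=\{\mathcal A\subseteq\mathcal D\}$ and $\mathcal B=\mathcal D\setminus\mathcal A$. The other $n_2$ observations independently receive exact knockoffs $\widetilde{\mathbf X}_{\mathcal D}$. This means that swapping any $X_j$ with $\widetilde X_j$ preserves the law of $(\mathbf X_{\mathcal D},\widetilde{\mathbf X}_{\mathcal D})$, and that $\widetilde{\mathbf X}_{\mathcal D}\perp\!\!\!\perp V\mid\mathbf X_{\mathcal D}$.

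### 2.2 Independence Measures

Normalize the translation-invariant positive definite kernel $K$ by $K(0)=1$. Then $K(x-x')=\langle\phi(x),\phi(x')\rangle$ for unit vectors $\phi(x)$ in a Hilbert space. Fix a feature $X_j$ and put $\Phi=\phi(X_j)$. For a weight function $g$ and a sample of size $N$, define

$$
m(v)=\frac{E\{g(v,V)\Phi\}}{E\,g(v,V)},\qquad S(g)=E\|m(V)\|^2,
$$

$$
\widehat m(v)=\frac{\sum_i g(v,V_i)\Phi_i}{\sum_i g(v,V_i)},\qquad \widehat S(g)=\frac1N\sum_i\|\widehat m(V_i)\|^2 .
$$

Let $G$ be a smoothing kernel and $h=(h_0,h_1)$ a pair of bandwidths. For $v=(y,s)$ and $v'=(y',s')$ we use three weights:

$$
g_0=1,\qquad g_1=I\{s=s'\},\qquad g_2=I\{s=s'\}\,\frac{G\{(y-y')/h_s\}}{\sup G}.
$$

Expanding the squared norms shows that the estimators (6) and (7) of [12] are

$$
\widehat\Omega_{j,k}=\frac{\widehat S(g_k)-\widehat S(g_{k-1})}{1-\widehat S(g_{k-1})},\qquad k=1,2. \tag{1}
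$$

An undefined estimator is set to zero. Let $\Omega^h_{j,k}$ be (1) with $S$ in place of $\widehat S$. The population utility $\Omega_{j,k}$ of [12] is obtained by further replacing $S(g_2)$ with $E\|E(\Phi\mid V)\|^2$. In particular $\Omega^h_{j,1}=\Omega_{j,1}$.

Subtracting from $\widehat\Omega_{j,k}$, $\Omega^h_{j,k}$ and $\Omega_{j,k}$ the corresponding quantities for $\widetilde X_j$ gives $\widehat W_{j,k}$, $W^h_{j,k}$ and $W_{j,k}$. Omitting $k$ denotes the vector of both coordinates.

The bandwidths are $h_s=h_s(\nu_s)$, where $\nu_s$ counts the observations with $\delta=s$. The conditions of [12] are the following.

- **(C1)** $K$ is bounded and characteristic.
- **(C2)** $\int G=1$, $\int yG(y)\,dy=0$, and $(1+y^4)G(y)$ is bounded.
- **(C3)** $h_s(\nu)\to0$ and $\nu h_s(\nu)^2\to\infty$.
- **(C4)** Given $\delta=s$, the density of $Y$ is bounded away from zero and has a bounded derivative.
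- **(C5′)** $W_{j,k}\ge4e_k$ for $j\in\mathcal A_k$, where $e_1=c_5n_2^{-\gamma_5}$, $e_2=c_6n_2^{-\gamma_6}$, $c_5,c_6>0$ and $\gamma_5,\gamma_6\in[0,1/2)$.

We read (C4) as holding on a supporting interval. That interval then has bounded length, which is all we use.

For the sure screening statements we add two conditions.

- **(A1)** $G$ is nonnegative and bounded away from zero near the origin. For a constant $\sigma>0$, we have $P(\delta=s)\ge\sigma$ for $s=0,1$, and $1-S(g_1)\ge\sigma$ for every feature and knockoff.

Let $\mathcal H_N$ be the set of bandwidth pairs that arise when $\nu_0+\nu_1=N$ and $\nu_0,\nu_1\ge\sigma N/2$. It has at most $N$ elements.

- **(A2)** For a constant $\rho\in(0,1]$, we have $W^h_{j,2}\ge\rho W_{j,2}$ for $j\in\mathcal A_2$ and $h\in\mathcal H_{n_2}$.

Conditions on knockoffs are to hold uniformly over the possible sets $\mathcal D\supseteq\mathcal A$.

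Condition (A1) controls the denominators, and it allows the Gaussian $G$ used in [12]. Condition (A2) says that smoothing keeps a fixed fraction of the signal. It holds if the smoothing bias is negligible compared with $e_2$, which [12] uses without assuming it.

For a fixed law, the numerator and denominator of $m$ for $g_2$, suitably rescaled, are convolutions with an approximate identity and converge in $L^1$. Bounded convergence then gives

$$
W^h_{j,2}\to W_{j,2}\qquad\text{as }h\to0. \tag{2}
$$

So (A2) is automatic for large $n_2$ when $\mathcal A$ and the laws of $(X_j,\widetilde X_j,V)$, $j\in\mathcal A$, are fixed.

### 2.3 FDR Control via Knockoff

Let $t_k$ range over $\infty$ and the nonzero values of $|\widehat W_{j,k}|$, $j\in\mathcal D$. Call $(t_1,t_2)$ *feasible* if

$$
1+\#\{j:\widehat W_{j,1}\le-t_1\text{ or }\widehat W_{j,2}\le-t_2\}\le\alpha\,\#\{j:\widehat W_{j,1}\ge t_1\text{ or }\widehat W_{j,2}\ge t_2\}. \tag{3}
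$$

The α-KIDS procedure takes a feasible pair that is minimal in the coordinatewise order, and selects the set $\widehat{\mathcal A}$ counted on the right. If no pair is feasible, it selects nothing. The main theorem of [12] asserts that, for every $\alpha\in(0,1)$,

$$
\mathrm{FDR}=E\left[\frac{|\widehat{\mathcal A}\setminus\mathcal A|}{|\widehat{\mathcal A}|\vee1}\,\middle|\,\mathcal E\right]\le\alpha, \tag{4}
$$

and that, under (C5′) and for $\alpha\ge1/|\mathcal A|$, there is a constant $b>0$ with

$$
P(\mathcal A\subseteq\widehat{\mathcal A}\mid\mathcal E)\ge1-O\left(\exp\left\{-bn_2^{1-2(\gamma_5\vee\gamma_6)}+2\log n_2\right\}\right). \tag{5}
$$

Examples 1 and 2 below refute (4) and (5), whichever minimal pair is chosen.

### 2.4 Refined Screening with FDR Control

To repair the procedure, divide the second-stage sample into halves. Compute the vectors $\widehat W'_j$ and $\widehat W''_j$ on the two halves, in each case with the bandwidths of the whole second-stage sample, and put

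$$
Z_j=\widehat W'_{j,1}\widehat W''_{j,1}+\widehat W'_{j,2}\widehat W''_{j,2}.
$$

The *merged procedure* selects $\{j:Z_j\ge\tau\}$, where $\tau$ is the smallest nonzero value $t$ among the $|Z_j|$ such that

$$
1+\#\{j:Z_j\le-t\}\le\alpha\,\#\{j:Z_j\ge t\}. \tag{6}
$$

We set $\tau=\infty$ if there is none. This is the knockoff+ threshold of [1], and it is also rule (3) applied to the pairs $(Z_j,0)$.

**Theorem 1 (FDR-Controlled Sure Screening).** *The merged procedure satisfies (4) for every $\alpha\in(0,1)$. Under (C1)–(C4), (C5′), (A1) and (A2), it satisfies (5) for $\alpha\ge1/|\mathcal A|$.*

The original procedure keeps weaker guarantees.

**Theorem 2 (Unmodified α-KIDS).** *For every choice of minimal pair, α-KIDS has $\mathrm{FDR}\le6\alpha$. It satisfies (5) for $\alpha\ge1/|\mathcal A|$ under the conditions of Theorem 1 together with*

- **(A3)** $W^h_{j,k}\ge-\rho e_k$ *for all $j\in\mathcal A$, $k=1,2$ and $h\in\mathcal H_{n_2}$.*

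The same argument gives the sure screening bound of [12] for the screening step alone, run on $n$ observations.

**Corollary 1 (Sure Screening).** *Assume (C1)–(C4) and (A1). Suppose that $\Omega_{j,k}\ge2c_kn^{-\gamma_k}$ and $\Omega^h_{j,k}\ge\frac34\Omega_{j,k}$ for $j\in\mathcal A_k$ and $h\in\mathcal H_n$, where $c_k>0$ and $\gamma_k\in[0,1/2)$. Then, for some $a>0$, with probability at least*

$$
1-O\left(|\mathcal A|\exp\{-an^{1-2(\gamma_1\vee\gamma_2)}+\log n\}\right)
$$

*every $j\in\mathcal A$ has $\widehat\Omega_{j,k}\ge c_kn^{-\gamma_k}$ for some $k$.*

These results are proved in Sections 5.2–5.4.

## 3 Counterexample Studies

In all three examples $p=d$, so $\mathcal E$ is certain, and $V$ is uniform on $(0,1)\times\{0,1\}$. We realize $V$ by $T=Y+1-\delta$ and $C=Y+\delta$. Then $C$ is a function of $T$, so the censoring assumption of [12] holds.

The kernel $K$ is Gaussian and the features take the values $\pm1$. On these values $\phi(x)=\phi_++x\phi_-$ with $\phi_+\perp\phi_-$. We may therefore replace $\phi(x)$ by $x$ without changing any utility.

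**Example 1 (failure of FDR control).** Let $X_1,\dots,X_{12}$ and their knockoffs be independent fair signs. Let $\alpha=1/10$, and give $V$ the conditional density

$$
f(y,s\mid\mathbf X)=\frac12\left\{1+\frac{X_1+\dots+X_{10}}{20}\,(2s-1+\cos2\pi y)\right\}.
$$

Then $E(X_j\mid V)=(2\delta-1+\cos2\pi Y)/20$ for $j\le10$. Hence $\mathcal A_1=\mathcal A_2=\{1,\dots,10\}$ and (C5′) holds.

Take $G(u)=\cos^2(\pi u)I\{|u|\le1\}$ and $h_0=h_1=1$. We show that (4) fails for all large $n_2$. This is compatible with (C3), since (4) is a finite-sample claim: having fixed such an $n_2$, put $h_s(\nu)=1$ for $\nu\le n_2$ and $h_s(\nu)=\nu^{-1/5}$ afterwards.

With $z(y)=(\cos2\pi y,\sin2\pi y)$, we have $G(y-y')=\{1+z(y)\cdot z(y')\}/2$ on $(0,1)^2$. For a feature or knockoff $X$, let $\bar x_s$, $a_s$ and $b_s$ be the averages of $X$, $Xz(Y)$ and $z(Y)$ over the stratum $\delta=s$, and let $w_s=\nu_s/n_2$. Then

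$$
\widehat m(y,s)=\frac{\bar x_s+a_s\cdot z(y)}{1+b_s\cdot z(y)}.
$$

In probability, $b_s\to0$ and the stratum average of $zz^{\mathsf T}$ tends to half the identity. Therefore

$$
\widehat S(g_1)-\widehat S(g_0)=w_0w_1(\bar x_1-\bar x_0)^2,
$$

$$
\widehat S(g_2)-\widehat S(g_1)=\sum_sw_s\left\{\tfrac12\|a_s\|^2+o_p(1)\,(\bar x_s^2+\|a_s\|^2)\right\}.
$$

For an active feature, $\bar x_s\to(2s-1)/20$ and $a_s\to(1/40,0)$. For $X_{11}$, $X_{12}$ and all the knockoffs, the coordinates of $\sqrt{n_2}\,(\bar x_0,\bar x_1,a_0,a_1)$ converge jointly to independent centered normals, because $1$, $\cos 2\pi y$ and $\sin 2\pi y$ are orthogonal.

Thus both statistics of each active feature converge to positive constants. The four variables $n_2\widehat W_{j,k}$, $j=11,12$, converge jointly to independent continuous symmetric variables whose laws do not depend on $j$.

Define

$$
\mathcal U_k=\{j\in\mathcal D:\widehat W_{j,k}>0\text{ and }\widehat W_{j,k}>-\widehat W_{l,k}\text{ for all }l\in\mathcal D\}. \tag{7}
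$$

With probability tending to one, $\mathcal U_1$ contains the ten active features. By Lemma 3 below, all of $\mathcal U_1\cup\mathcal U_2$ is then selected.

In the limit, feature 11 belongs to $\mathcal U_k$ if both null statistics are positive, which has probability $1/4$. It also belongs if only its own is positive and its own is larger in magnitude, which has probability $1/8$. The two values of $k$ are independent in the limit, and feature 12 behaves in the same way. Since at most twelve features are selected,

$$
\liminf_{n_2\to\infty}\mathrm{FDR}\ge\frac2{12}\left\{1-\Big(1-\frac38\Big)^2\right\}=\frac{13}{128}>\frac1{10}.
$$

The same construction works with $q$ active features, $r$ null features and $\alpha=1/q$, after replacing 20 by $2q$. Ordered by decreasing magnitude, the null statistics begin with a positive run of mean length $1-2^{-r}$. So $3/8$ becomes $(1-2^{-r})/r$, and $2/12$ becomes $r/(q+r)$. Letting $q\to\infty$ and then $r\to\infty$, the lower bound on $\mathrm{FDR}/\alpha$ tends to 2.

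**Example 2 (failure of sure screening).** Take $p=2$, $\alpha=1/2$, a Gaussian $G$ and any bandwidths obeying (C3). Give $(\mathbf X,\widetilde{\mathbf X})$ the mass function

$$
\tfrac1{16}\left\{1+\tfrac12x_1\tilde x_1(x_2+\tilde x_2)\right\},
$$

which is invariant under both swaps. Then $X_1,X_2,\widetilde X_2$ are independent fair signs, and $E(\widetilde X_1\mid\mathbf X)=X_1X_2/2$. Let

$$
f(y,s\mid\mathbf X)=\tfrac12\left\{1+\tfrac15X_1(2s-1)+\tfrac15(X_2+3X_1X_2)\cos2\pi y\right\}.
$$

Given $V$, the means of $X_1,X_2,\widetilde X_1,\widetilde X_2$ are respectively $\frac15(2\delta-1)$, $\frac15\cos2\pi Y$, $\frac3{10}\cos2\pi Y$ and $0$. Hence $\mathcal A_1=\{1\}$, $\mathcal A_2=\{2\}$, and

$$
W_{1,1}=\tfrac1{25},\qquad W_{2,2}=\tfrac1{50},\qquad W_{1,2}=-\tfrac9{200}.
$$

All conditions of Theorem 1 hold. By (2) and the bound (9) below, the statistics are consistent, so $\widehat W_{1,2}<-\widehat W_{2,2}$ with probability tending to one. Also, $X_2,\widetilde X_2,\delta$ are independent, so $\widehat W_{2,1}$ is symmetric and $P(\widehat W_{2,1}\le0)\ge1/2$.

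When both events occur, selecting feature 2 requires $t_2\le\widehat W_{2,2}$. Feature 1 is then counted on the left of (3), which makes the left side at least 2, while the right side is at most 1. Consequently $P(\mathcal A\subseteq\widehat{\mathcal A})\le1/2+o(1)$, contradicting (5). In particular, (A3) cannot be dropped from Theorem 2.

**Example 3 (need for a bias condition).** Take $p=2$ and $\alpha=1/2$, with independent fair signs as features and knockoffs. For a positive integer $\ell$, let $P_\ell$ be the law given by

$$
f(y,s\mid\mathbf X)=\tfrac12\left\{1+\tfrac12(X_1+X_2)\cos2\pi\ell y\right\}.
$$

Here $\mathcal A_1=\emptyset$, $\mathcal A_2=\{1,2\}$ and $W_{j,2}=1/8$. So (C4), (C5′) and (A1) hold with constants independent of $\ell$.

Let $P_*$ be the law given by $f=1/2$, under which no feature is active. For fixed $n$, expand the likelihood and apply the Riemann–Lebesgue lemma. This shows that the $P_\ell$-probability of every event tends to its $P_*$-probability as $\ell\to\infty$.

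A procedure satisfying (4) makes a selection under $P_*$ with probability at most $1/2$. For a large enough $\ell=\ell(n)$, it therefore recovers $\mathcal A$ with probability at most $2/3$. Thus, if the law may depend on $n$ and (A2) is omitted, no procedure satisfies both (4) and (5).

## 4 Discussion

Theorem 1 recovers the level and the rate claimed in [12], but for a modified statistic and with added hypotheses. Examples 1 and 2 explain the modification, and Example 3 explains (A2). We do not claim that (A1) is necessary. It excludes sign-changing smoothing kernels, which (C2) permits.

For the unmodified procedure, Example 1 is consistent with Table 2 of [12], where the empirical FDR at $\alpha=0.10$ lies between 0.108 and 0.125 in all eight settings. Katsevich and Sabatti [8] bound the expectation in (10) below by 1.93, which improves our constant 6 to 3.86. The best constant therefore lies in $[2,3.86]$, and we have not determined it. Our results concern exact knockoffs and disjoint samples. Approximate knockoffs and the data-recycling variant of [12] are not treated.

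# Supplementary Materials

## 5 Theorems and Proofs

### 5.1 Lemmas and Proofs

The letters $a$ and $L$ denote positive constants that depend only on the conditions and may change between occurrences. We use McDiarmid's inequality [11]: if changing any one of $N$ independent arguments changes a function $Q$ by at most $c$, then

$$
P(|Q-EQ|\ge\epsilon)\le2\exp\{-2\epsilon^2/(Nc^2)\}.
$$

**Lemma 1 (Deviation bound for both utilities).** *Assume (C1), (C2), (C4) and (A1). For nonrandom bandwidths $h_0,h_1\ge N^{-1/2}$ and $0<\epsilon\le1$,*

$$
P(|\widehat\Omega_{j,k}-\Omega^h_{j,k}|\ge\epsilon)\le L\exp(-aN\epsilon^2),\qquad k=1,2.
$$

*The same holds for the knockoffs.*

*Proof.* Let $g$ be any of $g_0,g_1,g_2$. Then $0\le g\le1$, so $m$ and $\widehat m$ lie in the unit ball.

*Cells.* Partition the range of $V$ into at most $L\sqrt N$ cells $J$ such that $g\ge a$ on each $J\times J$ and $\sum_J\sup_{v\in J}g(v,v')\le L$ for all $v'$. For $g_0$ and $g_1$, the two strata will do. For $g_2$, cut stratum $s$ into intervals of length $rh_s$, where $G$ is bounded away from zero on $[-r,r]$. The sum is bounded by the decay in (C2), and the number of cells by (C4).

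Put $\omega_{il}=g(V_i,V_l)/\sum_q g(V_i,V_q)$ and $F(v)=E\,g(v,V)$. If $V_i$ lies in a cell containing $N_J$ observations, the denominator of $\omega_{il}$ is at least $aN_J$. Similarly, $F\ge aP(V\in J)$ on $J$. Summing cell by cell gives

$$
\sum_i\omega_{il}\le L\quad\text{for every }l,\qquad E\{1/F(V)\}\le L\sqrt N. \tag{8}
$$

*Fluctuation.* Let $\widehat m_{-l}$ be computed without observation $l$. For $i\ne l$,

$$
\widehat m(V_i)=(1-\omega_{il})\,\widehat m_{-l}(V_i)+\omega_{il}\Phi_l.
$$

So deleting observation $l$ changes $\|\widehat m(V_i)\|^2$ by at most $4\omega_{il}$, and changes the whole sum $\sum_i\|\widehat m(V_i)\|^2$ by at most $1+4\sum_i\omega_{il}$. By (8), replacing one observation changes $\widehat S(g)$ by at most $L/N$. McDiarmid's inequality gives

$$
P\{|\widehat S(g)-E\widehat S(g)|\ge\epsilon\}\le2\exp(-aN\epsilon^2).
$$

*Mean.* We have $E\widehat S(g)=E\|\widehat m(V_1)\|^2$. Condition on the first observation, write $v=V_1$, and put

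$$
\lambda=\frac1{NF(v)},\qquad \xi=\lambda\sum_ig(v,V_i)\{\Phi_i-m(v)\},\qquad\eta=\lambda\sum_i\{F(v)-g(v,V_i)\}.
$$

The error $\Delta=\widehat m(v)-m(v)$ satisfies $\Delta=\xi+\eta\Delta$ and $\|\Delta\|\le2$. In both sums, the terms with $i\ge2$ are independent and centered, and $E\,g(v,V)^2\le F(v)$. Hence, if $\lambda\le1$,

$$
\|E\xi\|\le2\lambda,\qquad E\|\xi\|^2\le4\lambda^2+4\lambda\le8\lambda,\qquad E\eta^2\le\lambda^2+\lambda\le2\lambda .
$$

It follows that $E\|\Delta\|^2\le2E\|\xi\|^2+8E\eta^2\le32\lambda$. By Cauchy–Schwarz, $\|E\Delta\|\le2\lambda+8\lambda$. Therefore

$$
\left|E\|\widehat m(v)\|^2-\|m(v)\|^2\right|\le2\|E\Delta\|+E\|\Delta\|^2\le52\lambda .
$$

This bound is trivial if $\lambda>1$. Averaging over the first observation and using (8), we obtain $|E\widehat S(g)-S(g)|\le L/\sqrt N$.

*Conclusion.* The two bounds give $P\{|\widehat S(g)-S(g)|\ge\epsilon\}\le L\exp(-aN\epsilon^2)$. Indeed, either the difference of means is at most $\epsilon/2$, or $N\epsilon^2$ is bounded and we may enlarge $L$. Finally, $S(g_0)\le S(g_1)\le1-\sigma$ by Jensen's inequality and (A1), and the map $(x,y)\mapsto(y-x)/(1-x)$ in (1) is Lipschitz on $[0,1-\sigma/2]\times[0,1]$. ∎

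From here through Section 5.3, we condition on a first-stage sample for which $\mathcal E$ holds. All bounds are uniform in that sample, so averaging gives the statements conditional on $\mathcal E$. The next lemma is the usual swap property [3].

**Lemma 2 (Null symmetry).** *Let $j\in\mathcal B$. Then $W^h_j=0$. Replacing $\widehat W_j$ by $-\widehat W_j$ preserves the law of $(\widehat W_l)_{l\in\mathcal D}$, and replacing $Z_j$ by $-Z_j$ preserves the law of $(Z_l)_{l\in\mathcal D}$.*

*Proof.* The law of $V$ given $(\mathbf X_{\mathcal D},\widetilde{\mathbf X}_{\mathcal D})$ depends only on $\mathbf X_{\mathcal A}$. So swapping $X_j$ with $\widetilde X_j$ preserves the law of an entire observation, which gives $W^h_j=0$. Swapping in all second-stage observations negates $\widehat W_j$, and swapping in one half negates $Z_j$. Neither operation changes the bandwidths or the statistics of other features. ∎

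**Lemma 3 (Separated features are selected).** *With $\mathcal U_k$ as in (7), if $|\mathcal U_1\cup\mathcal U_2|\ge1/\alpha$, then rule (3) selects all of $\mathcal U_1\cup\mathcal U_2$, whichever minimal pair is used.*

*Proof.* Let $u_k=\min_{j\in\mathcal U_k}\widehat W_{j,k}$, with $\min\emptyset=\infty$. No $\widehat W_{l,k}$ is at most $-u_k$, so $(u_1,u_2)$ is feasible. If $(t_1,t_2)$ is feasible, so is $(t_1\wedge u_1,t_2\wedge u_2)$, because the left side of (3) is unchanged and the right side does not decrease. A minimal pair therefore has $t_1\le u_1$ and $t_2\le u_2$. ∎

### 5.2 Proof of Theorem 1

*FDR control.* We follow the leave-one-out method of [2]. Let $\tau_j$ be the threshold obtained after replacing $Z_j$ by $|Z_j|$, and put

$$
R_j=1+\#\{l\ne j:Z_l\le-\tau_j\}.
$$

If $j$ is selected, then $\tau=\tau_j$, and $|\widehat{\mathcal A}|\ge R_j/\alpha$ by (6). Neither $\tau_j$ nor $R_j$ depends on the sign of $Z_j$. Lemma 2 therefore gives

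$$
\mathrm{FDR}\le\alpha\sum_{j\in\mathcal B}E\frac{I\{Z_j\ge\tau_j\}}{R_j}=\alpha\,E\sum_{j\in\mathcal J}\frac1{R_j},\qquad\mathcal J=\{j\in\mathcal B:Z_j\le-\tau_j\}.
$$

We claim that $Z_l\le-\tau_j$ for all $j,l\in\mathcal J$. Otherwise $\tau_l\le|Z_l|<\tau_j\le|Z_j|$, so both $Z_j$ and $Z_l$ are at most $-\tau_l$. Making either one positive then gives the same counts in (6) at $t=\tau_l$. This forces $\tau_j\le\tau_l$, a contradiction. Hence $R_j\ge|\mathcal J|$ for $j\in\mathcal J$, the last sum is at most one, and (4) follows.

*Sure screening.* Put $\epsilon=\rho(e_1\wedge e_2)$. By McDiarmid's inequality for the stratum counts, the realized bandwidth pair $h$ lies in $\mathcal H_{n_2}$ except with probability at most $Le^{-an_2}$. For large $n_2$, (C3) makes every bandwidth in $\mathcal H_{n_2}$ at least $2n_2^{-1/2}$. So Lemma 1 applies to the second-stage sample and to both halves. A union bound over at most $n_2$ bandwidth pairs and $d<n_2$ features gives

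$$
P\left\{h\in\mathcal H_{n_2},\text{ and }\widehat W_j,\widehat W'_j,\widehat W''_j\text{ are at distance}<\epsilon\text{ from }W^h_j\text{ for all }j\in\mathcal D\right\}\ge1-Ln_2^2e^{-an_2\epsilon^2}, \tag{9}
$$

where distance is Euclidean. The right side has the form required in (5).

Work on this event. For $j\in\mathcal B$, Lemma 2 gives $|Z_j|<\epsilon^2$. For $j\in\mathcal A$, (C5′) and (A2) give $\|W^h_j\|\ge4\epsilon$, so

$$
Z_j\ge\|W^h_j\|^2-2\epsilon\|W^h_j\|-\epsilon^2\ge7\epsilon^2.
$$

Since $|\mathcal A|\ge1/\alpha$, Lemma 3 applied to the pairs $(Z_j,0)$ shows that $\mathcal A\subseteq\widehat{\mathcal A}$. ∎

### 5.3 Proof of Theorem 2

*FDR control.* Following [8], put

$$
M_k=\sup_{t>0}\frac{\#\{j\in\mathcal B:\widehat W_{j,k}\ge t\}}{1+\#\{j\in\mathcal B:\widehat W_{j,k}\le-t\}}.
$$

At a feasible pair, (3) bounds the denominator at $t=t_k$ by $\alpha|\widehat{\mathcal A}|$. Adding over $k$ gives

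$$
|\widehat{\mathcal A}\setminus\mathcal A|\le\alpha(M_1+M_2)|\widehat{\mathcal A}|.
$$

Fix $k$, condition on the magnitudes $|\widehat W_{j,k}|$, and list the nonzero null statistics by decreasing magnitude, breaking ties by index. Their signs are independent and fair by Lemma 2. Let $P_i$ and $Q_i$ count the positive and negative signs among the first $i$.

For $\theta=(1+\sqrt5)/2$ we have $\theta+\theta^{-2}=2$. Thus $\theta^{P_i-2Q_i}$ is a nonnegative martingale starting at one. By the maximal inequality, it reaches a level $u$ with probability at most $1/u$. If $M_k\ge x\ge2$, then $P_i-2Q_i\ge x$ for some $i$. Hence $P(M_k\ge x)\le\theta^{-x}$, and

$$
EM_k\le2+\int_2^\infty\theta^{-x}\,dx<3. \tag{10}
$$

This proves $\mathrm{FDR}\le6\alpha$.

*Sure screening.* On the event in (9), we have $\widehat W_{j,k}>3\rho e_k$ for $j\in\mathcal A_k$. By (A3) and Lemma 2, we also have $\widehat W_{l,k}>-2\rho e_k$ for all $l\in\mathcal D$. Thus $\mathcal A_k\subseteq\mathcal U_k$, and Lemma 3 gives (5). ∎

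### 5.4 Proof of Corollary 1

For $j\in\mathcal A_k$ and $h\in\mathcal H_n$, we have $\Omega^h_{j,k}\ge\frac32c_kn^{-\gamma_k}$. Apply Lemma 1 with $\epsilon=\frac12c_kn^{-\gamma_k}$, and take a union bound over the at most $2n|\mathcal A|$ triples $(j,k,h)$. As in Section 5.2, the realized bandwidth pair lies outside $\mathcal H_n$ with probability at most $Le^{-an}$. ∎
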